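# Data-Efficient Reinforcement Learning with One Generic Sensor: The Price of a Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

In costly control tasks such as malaria intervention, the policymaker does not see the state of the system. Each step returns only a number or two. Learning can then take exponentially many trials, and known guarantees avoid this by assuming that the observations reveal the state. This work removes that assumption for deterministic systems. We consider an arbitrary Lipschitz system with an $n$-dimensional hidden state and one scalar sensor, slightly perturbed by a Gaussian process (GP). For Matérn kernels of smoothness at most one, and for the squared exponential kernel with time as an input, a pruned tree search finds an $\epsilon$-optimal policy in $\epsilon^{-n}\exp(O(\sqrt{\log(1/\epsilon)}))$ trials, up to a polynomial in the horizon. The guarantee holds for all rewards with Lipschitz values at once. A learner who sees the whole state needs the same exponent $n$. We also prove that the second factor is necessary for this guarantee, so the price of hiding the state is $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$.

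## 1 Introduction

A disease control programme acts on immunity, mosquito populations and insecticide resistance, but observes little beyond a yearly indicator. Trials are expensive, so reinforcement learning (RL) is useful only if it needs few of them. Zou et al. [2021] studied this problem for malaria. They took the last reward, the last action and the time as the state, modelled deterministic transitions with a GP, and planned by tree search. Their sample complexity bound is nearly linear in a covering number.

That bound presupposes that the chosen triple is a Markov state. The real state is hidden, however, and two situations with the same last reward can have very different futures. This raises a basic question. Is a covering-number bound attainable when only a scalar is observed?

In the worst case it is not, because an uninformative sensor can hide a combination lock. We show that such examples are fragile. Following smoothed analysis [Spielman and Teng, 2004], we let an adversary choose the dynamics and the sensor, and then add a small GP sample to the sensor. The dynamics may be chaotic, non-invertible, or motionless on large sets, so the state may remain impossible to reconstruct. Its optimal value is nevertheless determined, stably, by short experiments.

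This paper makes three contributions. **(1)** We give a polynomial trial bound for smoothed deterministic Lipschitz systems, with no observability assumption. For Matérn smoothness at most one, its exponent in $\epsilon$ is that of the fully observed problem. **(2)** When the perturbation also depends on time, we show that a longer version of the state used by Zou et al. is valid and attains the same exponent, even when the reward is the only observation. **(3)** We prove a matching lower bound. It determines the logarithm of the extra cost up to an absolute constant, including its dependence on the dimension and the number of actions.

## 2 Related Work

With an observed state, exploration is governed by covering numbers [Kakade et al., 2003; Grande et al., 2014]. Yang et al. [2019] treat deterministic systems under essentially our Lipschitz assumptions. With a hidden state, exponentially many trials may be needed [Krishnamurthy et al., 2016]. Positive results assume that observations are revealing [Jin et al., 2020; Liu et al., 2022; Golowich et al., 2022], that a short window decodes the state [Efroni et al., 2022], or that a continuous latent state can be decoded from a rich observation [Song et al., 2024]. We derive the property we need from the perturbation.

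Random outputs are known to help in finite models, including automata [Trakhtenbrot and Barzdin, 1973; Freund et al., 1997] and hidden Markov models [Bhaskara et al., 2019]. These results do not transfer by discretization. A Lipschitz system can have exponentially many reachable states, and its rounded state is not Markov.

The closest mathematical work is on delay embedding [Takens, 1981; Sauer et al., 1991], including embedding of generic forced systems [Stark et al., 2003]. Barański et al. [2024, Theorem 1.19] show that, for a single arbitrary Lipschitz map, $2n+1$ exact readings of a prevalent sensor determine the later readings. We need a quantitative statement for a controlled system, uniform over the dynamics, with errors that do not grow exponentially in the horizon. Our union bound over a net follows Sauer et al. [1991] and Hunt and Kaloshin [1999]. Lemma 2 is a metric version of the automaton equivalence test of Hopcroft and Karp [1971]. Comparing histories by test words goes back to automata learning [Angluin, 1987].

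## 3 Proposed Method: Pruned Tree Search

### 3.1 Control as a Hidden-State MDP

Distances are in the maximum norm unless stated otherwise.

**Action.** The action set $\mathcal A$ is finite. Action $a$ moves state $x$ to a state $xa$, and $xw$ is the result of applying a word $w$ of actions. Every trial starts from the same state $x_0$ and lasts $T$ steps. A policy is a word of length $T$.

**State.** The hidden state lies in a set $\mathcal X\subset[0,1]^d$.

> **(A1)** For an integer $n\ge1$ and every $\zeta\in(0,1]$, at most $D\zeta^{-n}$ sets of diameter at most $\zeta$ cover $\mathcal X$. Also $|xa-ya|\le L|x-y|$ for all $x,y,a$, where $L\ge1$.

**Reward.** On arriving at $x$, the learner receives $R(x)$. The optimal values with $j$ steps remaining are $V_0=0$ and $V_j(x)=\max_a[R(xa)+V_{j-1}(xa)]$. Let $J(u)$ be the total reward collected by the word $u$ from $x_0$. A policy $u$ is $\epsilon$-optimal if $J(u)\ge V_T(x_0)-\epsilon$.

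> **(A2)** The functions $R,V_1,\dots,V_T$ are $L_V$-Lipschitz.

**Sensor.** On arriving at $x$, the learner also reads
$$O(x)=O_0(x)+\rho\,G(x),\qquad 0<\rho\le1.$$
Here $G$ is a centred GP on $[0,1]^d$, drawn once after the dynamics and $O_0$ are fixed. Its kernel is Matérn with smoothness $\nu$, or squared exponential (SE). Put $\alpha=\min(\nu,1)$ for Matérn and $\alpha=1$ for SE, and define
$$\mu(r)=r^\alpha\bigl(1+\alpha\log(1/r)\bigr),\qquad \operatorname{osc}_g(r)=\sup_{|x-y|\le r}|g(x)-g(y)|.$$
The function $\mu$ is increasing on $(0,1]$.

> **(A3)** $\operatorname{osc}_{O_0}(r)\le\mu(r)$ for all $r\in(0,1]$.

Every 1-Lipschitz $O_0$, including a constant, satisfies (A3). The learner knows the kernel and the constants above. It does not know $\mathcal X$, the dynamics, $R$, $O_0$ or $G$.

### 3.2 Policy Search

**Matching.** Fix a depth $m\ge2$ and tolerances $\tau,\kappa$. States $x,y$ *match* if, for every word $w$ with $0\le|w|<m$,
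$$|O(xw)-O(yw)|\le\tau\quad\text{and}\quad|R(xw)-R(yw)|\le\kappa .$$
Two words match if the states they reach from $x_0$ match. The learner checks this by replaying each word and appending the test words.

**Planning.** The search grows the tree of words one layer at a time. It discards a word if a matching word with at least as much reward has been kept.

> **Algorithm 1: Pruned Tree Search**
>
> 1. If $T\le m$, try all policies and return the best.
> 2. Let $F_0$ contain only the empty word. For $t=1,\dots,T-m$:
>    - For each $u\in F_{t-1}$ and $w\in\mathcal A^m$, run a trial that begins with $uw$.
>    - List the words $ua$, with $u\in F_{t-1}$ and $a\in\mathcal A$, in decreasing order of $J$.
>    - Starting from $F_t=\emptyset$, add each listed word unless it matches a word already in $F_t$.
> 3. Try all $uw$ with $u\in F_{T-m}$ and $w\in\mathcal A^m$. Return the best.

### 3.3 Sample Complexity

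Let $0<\epsilon\le L_V$, $\beta\in(0,1)$ and $B=|\mathcal A|(10L^2)^n$. The letters $K,K'$ denote constants that depend only on $n,d,D,L,|\mathcal A|,\rho,\beta$ and the kernel.

**Theorem 1.** *Put $\lambda=\log(L_VT^2/\epsilon)$. The parameters $m,\tau,\kappa$ can be chosen so that the following holds for every system satisfying (A1) and (A3). With probability at least $1-\beta$ over $G$, simultaneously for all $x_0$ and all rewards satisfying (A2), Algorithm 1 returns an $\epsilon$-optimal policy within $N$ trials, where*
$$
N=\begin{cases}
KT\,(L_VT^2/\epsilon)^{n}\exp\bigl(3n\sqrt{\lambda\log B/\nu}\bigr)&\text{for Matérn with }\nu\le1,\\[2pt]
KT\,(L_VT^2/\epsilon)^{n\nu}\exp\bigl(K\sqrt\lambda\bigr)&\text{for Matérn with }\nu>1,\\[2pt]
KT\,(L_VT^2/\epsilon)^{16n^2}&\text{for SE.}
\end{cases}
$$

The proof divides pairs of states into two kinds. Some pairs generate $m$ sufficiently independent sensor differences, and these pairs are very unlikely to match. For all other pairs, the short experiments already control the entire future.

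**Kernel estimates.** We use two properties of the GP. Write $\mathcal H$ for its reproducing kernel Hilbert space.

**Lemma 1.** *There is a constant $K_0$, depending on $d$ and the kernel, with the following properties.*

*(i) $\mathbb E\operatorname{osc}_G(r)\le K_0\mu(r)$ for $r\in(0,1]$.*

*(ii) Let $0<s\le1$. Suppose $C,C'\subset[0,1]^d$ have at most $2m$ points in total and are at distance at least $s/(2m)$. Then some $\varphi\in\mathcal H$ equals $1$ on $C$, equals $0$ on $C'$, and has $\|\varphi\|_{\mathcal H}\le Ms^{-\nu}$. For Matérn, $M=K_0m^{\nu+1/2}$. For SE, the statement holds with $\nu:=2m-1$ and with $M$ depending on $m$, $d$ and the kernel.*

*Proof.* (i) At distance $r$, the standard deviation of $G(x)-G(y)$ is $O(r^\alpha)$, with an extra factor $\sqrt{\log(e/r)}$ for Matérn with $\nu=1$ [Stein, 1999]. Dudley's bound [Adler and Taylor, 2007, Section 1.3] states that the expected supremum of the increments with standard deviation at most $\sigma$ is $O(\int_0^\sigma\sqrt{\log\mathcal N(t)}\,dt)$. Here $\mathcal N(t)$ is the covering number in the standard deviation metric. It is polynomial in $1/t$, which gives (i).

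(ii) For Matérn, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm [Wendland, 2005, Chapter 10]. Put $r=s/(2m)$. Let $\varphi$ be the indicator of the $r/2$-neighbourhood of $C$, convolved with a mollifier supported in the open ball of radius $r/2$. It takes the required values. The derivatives of $\varphi(r\,\cdot)$ of each order are bounded by constants, and its support has volume $O(m)$. Its Sobolev norm is therefore $O(\sqrt m)$. Rescaling gives $\|\varphi\|_{\mathcal H}=O(\sqrt m\,r^{-\nu})$.

For SE, rescale so that the kernel is $e^{-\|x-y\|_2^2/2}$, and let constants depend on $m$. There is a unit vector $\theta$ with $|\theta\cdot(p-q)|\ge cs$ for all $p\in C$ and $q\in C'$, since a random direction works for small $c>0$. Mollification gives a smooth function on $\mathbb R$ that equals $1$ on $\theta\cdot C$, equals $0$ on $\theta\cdot C'$, and has $i$-th derivative $O(s^{-i})$. Interpolate it at these nodes by a polynomial $Q_1$ of degree below $2m$. Divided differences are bounded by derivatives, so Newton's formula shows that $Q_1$ has coefficients $O(s^{-(2m-1)})$.

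Likewise, interpolate $e^{t/2}$ at the values $t=\|p\|_2^2$, $p\in C\cup C'$, by a polynomial $Q_2$ of degree below $2m$ with bounded coefficients. Take
$$\varphi(x)=Q_1(\theta\cdot x)\,Q_2(\|x\|_2^2)\,e^{-\|x\|_2^2/2}.$$
Every monomial times $e^{-\|x\|_2^2/2}$ belongs to $\mathcal H$ [Steinwart et al., 2006], and the degree is bounded. The norm bound follows. ∎

**Scales.** Set
$$\delta=\frac{\epsilon}{3mL_VT^2},\qquad \kappa=L_V\delta,\qquad s=\frac{\delta}{(10L)^m},\qquad \tau=\Bigl(1+\frac{2K_0}{\beta}\Bigr)\mu(L^m\zeta).$$
At the end of the proof we choose $m$ and $\zeta$ so that
$$L^m\zeta\le s\qquad\text{and}\qquad D^2\zeta^{-2n}\Bigl(\frac{3M\tau}{\rho s^\nu}\Bigr)^m\le\frac\beta2. \tag{1}$$

**Rich pairs.** Let $E$ be a finite set of unordered pairs of states. In a chain of states, a step between the two members of a pair in $E$ is *free*, and any other step costs its length. Let $d_E(p,q)$ be the least cost of a chain from $p$ to $q$. This is a pseudometric with $d_E(p,q)\le|p-q|$. By merging consecutive paid steps and deleting loops, we see that a cheapest chain exists and can be taken to use each pair of $E$ at most once.

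Call $(x,y)$ *rich* if there are words $w_1,\dots,w_m$, each of length less than $m$, such that
$$d_{E_{i-1}}(xw_i,yw_i)>s\quad(i=1,\dots,m),\qquad E_i=\bigl\{\{xw_l,yw_l\}:l\le i\bigr\}.$$
Richness depends on the dynamics, but not on the sensor or the reward.

**Lemma 2.** *Suppose $(x,y)$ is not rich and $|R(xw)-R(yw)|\le3\kappa$ whenever $|w|<m$. Then $|V_j(x)-V_j(y)|\le4mj\kappa$ for all $j\le T$.*

*Proof.* If $|x-y|\le s$, this follows from (A2). Otherwise start with $E=\{\{x,y\}\}$. While some $\{p,q\}\in E$ and some action $a$ satisfy $d_E(pa,qa)>s$, add $\{pa,qa\}$ to $E$. The $i$-th pair has the form $\{xw,yw\}$ with $|w|<i$. Since $(x,y)$ is not rich, the process stops with $|E|\le m-1$.

Apply an action to each step of a cheapest chain. A paid step grows by a factor at most $L$, and the image of a free step has $d_E$-length at most $s$. Also, $R$ changes by at most $3\kappa$ across a free step. Hence, for all $p,q\in\mathcal X$ and $a\in\mathcal A$,
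$$d_E(pa,qa)\le L\,d_E(p,q)+ms,\qquad |R(p)-R(q)|\le L_V\,d_E(p,q)+3m\kappa. \tag{2}$$

Iterating (2) would lose a factor $L^j$. We avoid this by finding a gap among the distances within the set $P$ of endpoints of $E$. Put $r_i=(10L)^ims$. Let $P_0$ consist of one endpoint from each pair. For $i\ge1$, let $P_i$ be a maximal subset of $P_{i-1}$ whose mutual $d_E$-distances exceed $r_i$. Every point of $P$ is within $r_1+\dots+r_i\le2r_i$ of $P_i$.

The $m$ nested sets $P_0,\dots,P_{m-1}$ have sizes between $1$ and $m-1$. So $P_i=P_{i+1}$ for some $i\le m-2$. Put $r=r_i$, and assign each point of $P$ to a point of $P_i$ within distance $2r$. Points with the same assignment are within $4r$. Points with different assignments are more than $10Lr-4r\ge6Lr$ apart. Thus
$$p,q\in P\ \text{ and }\ d_E(p,q)\le6Lr\quad\Longrightarrow\quad d_E(p,q)\le4r. \tag{3}$$

Call $p,q\in P$ *linked* if $d_E(p,q)\le4r$. Let $g_j$ be the maximum of $|V_j(p)-V_j(q)|$ over linked pairs. For linked $p,q$ and any action $a$, (2) gives
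$$d_E(pa,qa)\le5Lr,\qquad |R(pa)-R(qa)|\le5LrL_V+3m\kappa.$$

Take a cheapest chain from $pa$ to $qa$. If it has no free step, then $|pa-qa|\le5Lr$. Otherwise let $p'$ be the start of its first free step and $q'$ the end of its last. Then $|pa-p'|+|q'-qa|\le5Lr$, and $p',q'$ are linked by (3). In both cases,
$$|V_{j-1}(pa)-V_{j-1}(qa)|\le5LrL_V+g_{j-1}.$$
Since $10Lr\le m\delta$, the Bellman equation gives $g_j\le g_{j-1}+4m\kappa$. Finally, $g_0=0$ and $x,y$ are linked. ∎

*Proof of Theorem 1.* We establish separation, accuracy and learning complexity in turn.

**Separation.** Fix a cover from (A1) at scale $\zeta$, and form a net $Z\subset\mathcal X$ with one point from each covering set. For every rich pair in $Z^2$, fix witnessing words. These choices do not depend on $G$.

Consider one such pair $(x,y)$ and put $Y_i=G(xw_i)-G(yw_i)$. Form a graph on the endpoints of $E_i$. Join two points if they form a pair in $E_{i-1}$ or are within distance $s/(2m)$. The points $xw_i$ and $yw_i$ lie in different components, since a simple path between them would cost at most $s$. Apply Lemma 1(ii) to the component of $xw_i$ and its complement in the graph.

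The resulting $\varphi$ has $\varphi(xw_l)-\varphi(yw_l)$ equal to $0$ for $l<i$ and to $1$ for $l=i$. Let $\psi_l\in\mathcal H$ represent the functional $g\mapsto g(xw_l)-g(yw_l)$. By Cauchy–Schwarz,
$$\operatorname{Var}(Y_i\mid Y_1,\dots,Y_{i-1})=\min_{c}\Bigl\|\psi_i-\sum_{l<i}c_l\psi_l\Bigr\|_{\mathcal H}^2\ge\|\varphi\|_{\mathcal H}^{-2}\ge\frac{s^{2\nu}}{M^2}.$$
A Gaussian variable with standard deviation $\sigma$ lies in a given interval of length $6\tau$ with probability at most $3\tau/\sigma$. Conditioning successively,
$$\Pr\bigl[\,|O(xw_i)-O(yw_i)|\le3\tau\text{ for all }i\le m\,\bigr]\le\Bigl(\frac{3M\tau}{\rho s^\nu}\Bigr)^m.$$

By (1), with probability at least $1-\beta/2$ this happens for no rich pair in $Z^2$. By (A3), Lemma 1(i) and Markov's inequality, $\operatorname{osc}_O(L^m\zeta)\le\tau$ with probability at least $1-\beta/2$. Assume both events from now on. Neither involves $R$ or $x_0$.

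**Accuracy.** Let $x,y$ match, and choose $x',y'\in Z$ within distance $\zeta$ of them. For $|w|<m$, the states $x'w,y'w$ are within $L^m\zeta\le\delta$ of $xw,yw$. Hence
$$|O(x'w)-O(y'w)|\le3\tau,\qquad |R(x'w)-R(y'w)|\le3\kappa.$$
So $(x',y')$ is not rich. Lemma 2 and (A2) give, for $1\le j\le T$,
$$|V_j(x)-V_j(y)|\le4mj\kappa+2\kappa\le5mj\kappa. \tag{4}$$

Let $\Phi_t=\max_{u\in F_t}[J(u)+V_{T-t}(x_0u)]$. By the Bellman equation, some word listed in round $t$ attains the value $\Phi_{t-1}$. That word is either kept or matches a kept word with at least as much reward. By (4),
$$\Phi_t\ge\Phi_{t-1}-5m(T-t)\kappa.$$
The returned policy therefore earns $\Phi_{T-m}\ge V_T(x_0)-3mT^2\kappa=V_T(x_0)-\epsilon$.

**Learning complexity.** Two states in the same covering set remain within $L^m\zeta$ under all test words, so they match. Thus $|F_t|\le D\zeta^{-n}$, and the number of trials is at most
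$$T|\mathcal A|^mD\,e^{n\xi},\qquad \xi=\log(1/\zeta). \tag{5}$$
Taking logarithms and dividing by $m$, the second condition in (1) follows from
$$\Bigl(\alpha-\frac{2n}m\Bigr)\xi\ \ge\ \nu\lambda+m\bigl(\alpha\log L+\nu\log(10L)\bigr)+K\log m+\log(1+\xi). \tag{6}$$
For SE we use this only with $m=4n$, so that $M$ is a constant. We may assume that $\lambda$ exceeds a large constant, by decreasing $\epsilon$ and enlarging the final $K$.

For Matérn, take
$$m=\Bigl\lceil n\sqrt{\frac{2\lambda}{\alpha\log B}}\Bigr\rceil,\qquad \xi=\frac{\nu\lambda}{\alpha}\Bigl(1+\frac{2n}{\alpha m}\Bigr)+m\Bigl(\log L+\frac\nu\alpha\log(10L)\Bigr)+K'\log\lambda .$$
Since $\lambda/m^2=O(1)$, inequality (6) holds for large $K'$. So does the first condition in (1), because $\nu\ge\alpha$. If $\nu\le1$, then $\alpha=\nu$ and
$$m\log|\mathcal A|+n\xi=n\lambda+\frac{2n^2\lambda}{\nu m}+m\log B+O(\log\lambda)=n\lambda+2\sqrt2\,n\sqrt{\frac{\lambda\log B}{\nu}}+O(\log\lambda).$$
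If $\nu>1$, the left side is $n\nu\lambda+O(\sqrt\lambda)$.

For SE, take $m=4n$, so that $\nu=8n-1$. Then $\xi=16n\lambda$ satisfies both conditions. Substituting into (5) proves all three bounds. ∎

The tolerances are polynomial in $\epsilon/(L_VT)$, so the method does not extract information from arbitrarily fine digits of a reading.

### 3.4 Recent Observations as the State

With a stationary sensor, a window of past readings can be useless. Under an action that leaves the state unchanged, the window repeats one number. This obstruction disappears when the perturbation depends on time.

Suppose the reading at step $t$ is $O_0(x)+\rho G(t,x)$, where $G$ has an SE kernel in $(t,x)$ with arbitrary fixed length-scales. Time is also a kernel input in Zou et al. [2021]. The reward may now depend on $t$, with the values defined accordingly.

Say that two words of length $t\ge m$ match if their last $m-1$ actions agree and their last $m$ readings agree within $\tau$. Shorter words never match. Run the pruning of Algorithm 1 with this rule for $t=1,\dots,T$, using one trial per listed word, and return the best word in $F_T$.

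**Theorem 2.** *Put $\lambda=\log(L_VT/\epsilon)$. For suitable $m,\tau$, under (A1) and (A3), the following hold with probability at least $1-\beta$. Matching words reach states within distance $\epsilon/(L_VT)$. For all $x_0$ and all rewards satisfying (A2), the search returns an $\epsilon$-optimal policy within*
$$KT\,(L_VT/\epsilon)^n\exp\bigl(4n\sqrt{\lambda\log B}\bigr)$$
*trials.*

Since the reward may depend on $G$, it may equal the reading. Theorem 2 thus covers learning from rewards alone. So do the last two cases of Theorem 1, where $G$ has Lipschitz paths.

*Proof.* Put $\delta=\epsilon/(L_VT)$, define $s$ and $\tau$ as before, and require $L^m\zeta\le s$. Let $\operatorname{osc}$ include a maximum over $t\le T$. Adding time multiplies the covering number in Dudley's bound by $T$. Hence Lemma 1(i) remains true for $r\le1/T$, and in particular for $r=L^m\zeta$.

On the integers, the time kernel is a Toeplitz matrix. By Poisson summation its symbol is a periodized Gaussian, so it is at least some $c>0$. Therefore, in law,
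$$G(t,x)=\sqrt c\,G_t(x)+G'(t,x),$$
where the $G_t$ are independent SE fields and $G'$ is independent of them.

Fix $t$, a word of length $m-1$, and two points of the net $Z$, placed at time $t-m+1$. Suppose their trajectories under this word are at least $s$ apart at all $m$ times. Given $G'$, their $m$ reading differences are independent Gaussians with standard deviations at least $s/K$. All of them are at most $3\tau$ in absolute value with probability at most $(K'\tau/s)^m$. Thus, with probability at least $1-\beta/2$, no such coincidence occurs, provided that
$$T|\mathcal A|^mD^2\zeta^{-2n}(K'\tau/s)^m\le\beta/2. \tag{7}$$
Assume this event and $\operatorname{osc}_O(L^m\zeta)\le\tau$.

Suppose two matching words ended more than $\delta$ apart. Their last $m-1$ actions agree, so their states would be more than $\delta/L^m=10^ms$ apart throughout the window. Move the first state of each window to the net. The resulting trajectories stay at least $s$ apart, and their readings agree within $3\tau$. This is a contradiction.

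Each pruning round therefore loses at most $L_V\delta=\epsilon/T$. Words with the same last $m-1$ actions, whose windows begin in the same covering set, match. So $|F_t|\le|\mathcal A|^{m-1}D\zeta^{-n}$, and (5) again bounds the number of trials.

As before, assume $\lambda$ is large. Since $\log T\le\lambda$, both (7) and $L^m\zeta\le s$ hold for
$$m=\bigl\lceil n\sqrt{3\lambda/\log B}\bigr\rceil,\qquad \xi=\lambda\Bigl(1+\frac{3n}m\Bigr)+m\log(10L^2)+K\log\lambda$$
with $K$ large. Then $m\log|\mathcal A|+n\xi=n\lambda+2\sqrt3\,n\sqrt{\lambda\log B}+O(\log\lambda)$. ∎

## 4 Lower Bounds

If the state is visible, pruning by true distance uses at most $T|\mathcal A|D(L_VT/\epsilon)^n$ trials. This section shows that the additional factor in Theorems 1 and 2 cannot be avoided by any algorithm.

**Theorem 3.** *Fix integers $n\ge1$ and $b\ge2$. Let $|\mathcal A|=b^n+1$, $d=2n+4$, $D=12\cdot2^n$ and $L=L_V=1$. Let $G$ be any process from Theorem 1 or 2, and let $\rho\le1/(40K_0)$. For every small $\epsilon$ there are a horizon $T=O(\log(1/\epsilon))$ and a budget*
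$$N=\epsilon^{-n}\exp\Bigl((1-o(1))\,n\sqrt{\log(b^n)\log(1/\epsilon)/\alpha}\Bigr)$$
*with the following property. For every randomized learner using at most $N$ trials, there is a system satisfying (A1) and (A3) such that, with probability at least $1/2$ over $G$, some reward satisfying (A2) makes the learner fail to return an $\epsilon$-optimal policy with probability at least $1/2$.*

*Proof.* We build many rooms, about half of which contain a combination lock. The sensor exposes almost all the locks. A few remain hidden by coincidence, and the reward is placed behind one of these.

**Dynamics.** For a large integer $\ell$, put $S=b^{n\ell}$ and $h=b^{-\ell}$. Let $k$ be the largest integer with
$$q:=(b^{-\alpha k}/4)^{k+1}\ge20/S.$$
Then $k=\sqrt{n\ell/\alpha}-O(1)$. Put $T=\ell+1+k$ and $\eta=h/T$. Choose $\ell$ maximal subject to $\eta\ge2\epsilon$, so that $\eta=\Theta(\epsilon)$.

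The actions are the *letters* in $\{0,\dots,b-1\}^n$ and one action *enter*. A register of length $i$ is a vector $c\in\{0,\dots,b^i-1\}^n$. Pushing a letter $a$ replaces $c$ by $\lfloor c/b\rfloor+b^{i-1}a$. This does not increase distances. Starting from zero, different words of a given length at most $i$ produce different contents.

A state consists of a mode $\sigma\in\{0,1\}$, a register $z$ of length $\ell$, a clock $t\in\{0,\dots,T\}$, a flag $e$, and a register $c$ of length $k$. The flag is *plain*, *live* or *dead*, coded as $(0,0)$, $(1,0)$ or $(0,1)$. The state is embedded as
$$(\sigma,\ hz,\ \eta t,\ \eta e,\ \eta b^{-k}c)\in[0,1]^{2n+4}.$$
The start is the origin. Each of the $S$ values of $z$ names a room. Independently, each room is *locked* with probability $1/2$, and a locked room has a uniformly random key of $k$ letters.

Every action advances the clock, which stops at $T$. The other coordinates evolve as follows.

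- In mode 0, a letter is pushed into $z$. The action *enter* switches to mode 1. If the clock did not read $\ell$, the flag becomes dead. Otherwise it becomes live in a locked room and stays plain in an unlocked room.
- In mode 1, $z$ is fixed, letters are pushed into $c$, and *enter* acts as the zero letter. A live flag stays live if the letter is the next letter of the key. Otherwise, or if the key is already complete, it becomes plain. Plain and dead flags do not change.

The set $\mathcal X$ consists of the mode 0 states with plain flag and $c=0$, all plain or dead mode 1 states, and the $k+1$ live states along the key of each locked room.

We check that $L=1$. States in different modes are at the maximal distance 1. States with the same $(\sigma,z,t,e)$ differ only in $c$, and so do their images, at no greater distance. In the remaining case the states are at least $\eta$ apart. An action keeps their modes equal and does not increase the distances in $z$ and $t$. The embedded flags and registers $c$ always differ by at most $\eta$.

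For the covering bound, group the states into $2S$ blocks by $(\sigma,z)$. The other coordinates lie in $[0,h]$.

- If $\zeta\ge h$, then $2(2/\zeta)^n$ sets cover $\mathcal X$.
- If $\eta\le\zeta<h$, each block needs at most $2h/\zeta$ sets.
- If $\zeta<\eta$, each block needs at most $3(T+1)(2\eta/\zeta)^n\le6(2h/\zeta)^n$ sets.

Since $S=h^{-n}$, (A1) holds with $D=12\cdot2^n$.

**Sensor.** Put $\gamma=b^{-\alpha k}\mu(\eta)/4$. Choose the values of $O_0$ independently: uniform on $[0,\gamma]$ at plain mode 1 states, uniform on $[-\mu(\eta)/2,\mu(\eta)/2]$ at live states, and zero elsewhere. Distinct states are at least $\eta b^{-k}$ apart, and $\gamma\le\mu(\eta b^{-k})$. A live state is at least $\eta$ from every other state. Hence (A3) holds.

During a trial the clock equals the time, so a time-dependent $G$ can be regarded as a function of the state. Since $\eta\le1/T$, Lemma 1(i), with its extension in Section 3.4, gives
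$$\Pr\bigl[\rho\operatorname{osc}_G(\eta)\le\mu(\eta)/4\bigr]\ge0.9.$$
Condition on such a $G$.

The *twin* of a live state is the plain state with the same other coordinates. It lies at distance $\eta$. In a locked room no trial reaches the twin, because its clock and register determine the letters played, and these lead to the live state. In an unlocked room those letters lead to the twin.

The twin's reading is uniform on an interval of length $\gamma$. By the conditioning, this interval lies inside the interval of length $\mu(\eta)$ on which the live reading is uniform. Call a locked room *hidden* if all its $k+1$ live readings fall in their twins' intervals, and *exposed* otherwise.

Whatever its key, a locked room is hidden with probability $(\gamma/\mu(\eta))^{k+1}=q$. Given that it is hidden, its live readings are independent and uniform on their twins' intervals. Consequently, the complete table of readings, indexed by the words played, has the same law in a hidden room with any key as in an unlocked room.

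**Reward.** A hidden room exists except with probability $(1-q/2)^S\le e^{-10}$. Choose one uniformly. Let $R$ equal $\eta$ at its last live state and zero elsewhere. If there is none, set $R=0$. The reward can be collected at most once. The functions $R$ and $V_j$ take values in $\{0,\eta\}$ and depend only on $(\sigma,z,t,e)$. Thus (A2) holds with $L_V=1$. When a room has been chosen, an $\epsilon$-optimal policy must enter it and play its key.

**Counting.** Reveal to the learner $G$, the readings of all words, and the set of exposed rooms. By Chebyshev's inequality, the number $U$ of remaining rooms is at least $S/4$, except with probability $4/S$. Given the revealed information, each remaining room is hidden independently with probability $q/(1+q)$, with a uniform key. Given also that a hidden room exists, the rewarded room and key are therefore uniform over $Ub^{nk}$ possibilities.

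Each trial, and the final output, tests at most one possibility. All rewards are zero until the right one is tested. With $N=\lfloor Sb^{nk}/100\rfloor$, the overall success probability is at most
$$0.1+e^{-10}+\frac4S+\frac{4(N+1)}{Sb^{nk}}\le\frac14 .$$
Hence some fixed choice of dynamics and $O_0$ has success probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ over $G$, some reward gives success probability at most $1/2$.

Finally, $S=\Theta((T\epsilon)^{-n})$ and $\ell\log b=(1-o(1))\log(1/\epsilon)$. So
$$\log b^{nk}=(1-o(1))\,n\sqrt{\log(b^n)\log(1/\epsilon)/\alpha},$$
and the factor $T^{-n}$ is absorbed in the $o(1)$. ∎

### 4.1 Comparison

The same construction gives two benchmarks. First, remove all locks, and give reward $\eta$ at the plain mode 1 states with clock $\ell+1$ in one random room. Then $\Omega(S)$ trials are needed even with the state visible. Second, take a constant, unperturbed sensor, $\ell=0$, and a single locked room with a key of length $T-1$. Then $\Omega(b^{n(T-1)})$ trials are needed at $\epsilon=1/(2T)$.

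For the class in Theorem 3, the optimal numbers of trials are as follows. The first two rows use $T=\Theta(\log(1/\epsilon))$.

| Observation | Trials |
|---|---|
| Whole state | $\epsilon^{-n}$, up to powers of $\log(1/\epsilon)$ |
| One perturbed scalar (Matérn with $\nu\le1$, or SE with time) | $\epsilon^{-n}\exp\Bigl(\Theta\bigl(n\sqrt{\log\lvert\mathcal A\rvert\,\log(1/\epsilon)/\alpha}\bigr)\Bigr)$ |
| One worst-case scalar, with $\epsilon=1/(2T)$ | $\lvert\mathcal A\rvert^{\Theta(T)}$ |

In this class $\log B\le5\log(b^n)$. The constants in the middle row are therefore absolute as $\epsilon\to0$.

## 5 Conclusion and Future Work

For deterministic Lipschitz systems, one generic scalar can replace the whole state without changing the exponent of the sample complexity. The remaining price grows more slowly than any power of $1/\epsilon$ and faster than any power of its logarithm.

Several questions remain. The lower bound chooses the reward after the sensor is drawn, which matches the order of quantifiers in the upper bounds. For a reward fixed in advance, the exponent $n$ is still optimal, but we do not know the second-order factor. We also do not know the best exponents for smooth stationary sensors, or whether $T^2$ in Theorem 1 can be replaced by $T$. Finally, the method relies on repeatable trials, and extending it to systems with process noise would bring it closer to disease control in the field.

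## References

- R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.
- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- K. Barański, Y. Gutman and A. Śpiewak. Prediction of dynamical systems from time-delayed measurements with self-intersections. arXiv:2212.13509, 2024 version.
- A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.
- Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. *ICML*, 2022.
- Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation*, 1997.
- N. Golowich, A. Moitra and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.
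- R. Grande, T. Walsh and J. How. Sample efficient reinforcement learning with Gaussian processes. *ICML*, 2014.
- J. Hopcroft and R. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.
- B. Hunt and V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 1999.
- C. Jin, S. Kakade, A. Krishnamurthy and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*, 2020.
- S. Kakade, M. Kearns and J. Langford. Exploration in metric state spaces. *ICML*, 2003.
- A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- T. Sauer, J. Yorke and M. Casdagli. Embedology. *Journal of Statistical Physics*, 1991.
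- Y. Song, L. Wu, D. Foster and A. Krishnamurthy. Rich-observation reinforcement learning with continuous latent dynamics. *ICML*, 2024.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.
- J. Stark, D. Broomhead, M. Davies and J. Huke. Delay embeddings for forced systems II: stochastic forcing. *Journal of Nonlinear Science*, 2003.
- M. Stein. *Interpolation of Spatial Data*. Springer, 1999.
- I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 2006.
- F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Mathematics* 898, 1981.
- B. Trakhtenbrot and Ya. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
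- L. F. Yang, C. Ni and M. Wang. Learning to control in metric space with optimal regret. arXiv:1905.01576, 2019.
- L. Zou, L. Xia, L. Hou, X. Zhao and D. Yin. Data-efficient reinforcement learning for malaria control. *IJCAI*, 2021. arXiv:2105.01620.
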